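\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Disorder chaos from symmetry alone\\ in the zero-field spherical even-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that in the spherical mixed even-spin model, without external field and with interactions of order at most $D$, disorder chaos follows from rotational symmetry alone. Let a configuration be chosen from the disorder by an arbitrary rotation-equivariant rule, such as a Gibbs measure at any temperature, the ground state, or a dynamics run for any length of time from a uniform start. For independent choices from two disorders with correlation $t$, the absolute overlap exceeds $\varepsilon$ with probability at most $2\exp(-N(1-t)^3\varepsilon^2/(KD^3))$, where $K$ is an absolute constant. The dependence on $N$, $t$ and $\varepsilon$ is optimal over the class of rules. More precisely, for fixed $t<1$ and $D$ and a common rule, every limit law of $\sqrt N$ times the overlap is a mixture of centered Gaussians with variances at most $(1+t)/(1-t)^3$. The top eigenvector of a GOE matrix attains this value.
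\end{abstract}

\section{Introduction and main results}

A spin glass is called chaotic in the disorder if a small change of its couplings moves its relevant configurations to an unrelated part of the configuration space. In physics this effect is studied through the free energy of two coupled systems; see for example Aspelmeier \cite{Asp}. For Ising spins it was established by Chatterjee \cite{Cha09} and Chen \cite{Chen13}. For the spherical even-spin model, Chen, Hsieh, Hwang and Sheu \cite{CHHS} used Guerra's bound and the Crisanti--Sommers optimizer to prove that the overlap between the two systems concentrates exponentially fast, at fixed temperature and fixed perturbation, with or without external field. Chen and Sen \cite{CS} treated the ground state, and Eldan \cite{Eldan} gave an approach to $p$-spin models that does not use the coupled Guerra bound.

The scales of the phenomenon are understood in special cases. For the Sherrington--Kirkpatrick model, the recent variance estimates in \cite{AL,OAI} give polynomial bounds on the overlap through Chatterjee's variance identity. In the spherical $2$-spin model the ground state is the top eigenvector of a random matrix, and Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} showed that this vector decorrelates when the fraction of resampled entries passes $N^{-1/3}$. Each of these works concerns one particular way of choosing a configuration, and its proof uses that choice.

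The authors of \cite{CHHS} stress that chaos in disorder is a much stronger effect than chaos in temperature, and they ask how far their method reaches. Our aim is to identify the source of this strength at zero field. We show that thermodynamics plays no role in it: \emph{every} way of choosing a configuration that respects rotations is chaotic, with the same explicit bound. We also find the least chaotic one.

We now state the results. Let $S_N=\{\s\in\R^N:|\s|^2=N\}$ and let $R_{1,2}=N^{-1}\s^1\cdot\s^2$ be the overlap. Fix an even integer $D\geq2$. The disorder is a nonempty finite family $g$ of independent tensors of positive even orders at most $D$, where a tensor of order $p$ is an element of $(\R^N)^{\otimes p}$ with i.i.d.\ standard Gaussian entries. With one tensor $g^{(p)}$ of each even order $p\leq D$, the spherical mixed even-spin model is given by
\begin{equation}\label{ham}
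X_N(\s)=\sum_{p}\frac{\gamma_p}{N^{(p-1)/2}}\,g^{(p)}\cdot\s^{\otimes p},\qquad \xi(x)=\sum_p\gamma_p^2x^p,
\end{equation}
so that $\e X_N(\s^1)X_N(\s^2)=N\xi(R_{1,2})$. Its Gibbs measure has density $e^{X_N}/Z_N$ with respect to the uniform measure on $S_N$. An orthogonal matrix $O$ acts on a tensor of order $p$ by $O^{\otimes p}$, and we write $Og$ for the rotated disorder.

\begin{Definition}
A \emph{rule} is a measurable map $g\mapsto G_g$ to the probability measures on $S_N$ such that, for every $O\in O(N)$ and almost every $g$, the measure $G_{Og}$ is the image of $G_g$ under $O$.
\end{Definition}

No continuity is assumed. The Gibbs measure is a rule for any coefficients $\gamma_p$, which may depend on $N$. Other examples are the uniform measure on the two ground states $\pm\s^*$, the uniform measure on the local maxima in an energy window, and the law at any time of Langevin dynamics or gradient flow with a uniform starting point. (If a set of this kind is empty, we use the uniform measure on $S_N$.)

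Let $g^1,g^2$ be jointly Gaussian copies of $g$ in which corresponding entries have correlation $t\in[0,1)$ and all other pairs are independent. Given rules $G^1,G^2$, we write $\la\cdot\ra$ for the average over $(\s^1,\s^2)$ with law $G^1_{g^1}\times G^2_{g^2}$.

\begin{Theorem}\label{thm1}
There is an absolute constant $K$ such that for all $N$, $D$, $t\in[0,1)$ and any two rules,
\begin{equation}\label{main}
\e\Bigl\la\exp\frac{N(1-t)^3R_{1,2}^2}{KD^3}\Bigr\ra\leq2.
\end{equation}
In particular, for every $\varepsilon>0$,
\begin{equation}\label{tail}
\e\la\mathbf 1_{\{|R_{1,2}|\geq\varepsilon\}}\ra\leq2\exp\Bigl(-\frac{N(1-t)^3\varepsilon^2}{KD^3}\Bigr).
\end{equation}
\end{Theorem}

Thus for fixed $t$ and $D$ the overlap is $O(N^{-1/2})$, as it is for two independent uniform points, and chaos holds as soon as $1-t\gg N^{-1/3}$. For Gibbs measures the estimate is uniform in the temperature, down to and including zero temperature.

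The second theorem describes the fluctuations on the scale $N^{-1/2}$. Pick one of the tensors, say of order $p$, and set
\begin{equation}\label{goe}
W=\frac{M+M^{T}}{\sqrt2},\qquad M_{ij}=N^{-p/4}\sum_{k_2,\ldots,k_{p/2}}g_{i\,j\,k_2k_2\cdots k_{p/2}k_{p/2}}.
\end{equation}
The entries of $M$ are i.i.d.\ with variance $1/N$, so $W$ is a GOE matrix. The \emph{eigenvector rule} is the uniform measure on the two top eigenvectors of $W$ in $S_N$. For $p=2$ these are the ground states of the $2$-spin model.

\begin{Theorem}\label{thm2}
Fix $t\in[0,1)$ and the list of orders of the tensors. For each $N$, let $G^1=G^2$ be an arbitrary rule. Every subsequence has a further subsequence along which $\sqrt NR_{1,2}$ converges under $\e\la\cdot\ra$, in law and with all moments, to $\sqrt V z$. Here $z$ is standard Gaussian, $V$ is independent of $z$, and
\[
0\leq V\leq v(t):=\frac{1+t}{(1-t)^3}\quad\text{almost surely.}
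\]
For the eigenvector rule, $V=v(t)$. Consequently, for every integer $d\geq1$,
\[
\lim_{N\to\infty}\ \sup_{G^1=G^2}N^d\,\e\la R_{1,2}^{2d}\ra=(2d-1)!!\,v(t)^d.
\]
\end{Theorem}

In other words, no rule is asymptotically more stable than the top eigenvector, and the factor $N(1-t)^3$ in \eqref{main} cannot be improved. The variable $V$ is given by the series \eqref{V} below. It can be random, as one sees by tossing a coin between the eigenvector rule and the uniform measure. The value $v(t)$ agrees with the formula for eigenvector overlaps of correlated GOE matrices in \cite{BBP}, taken at the spectral edge.

We record three consequences of Theorem \ref{thm1}.

\begin{Corollary}\label{cor}
Let $K$ be as in Theorem \ref{thm1}, $t\in[0,1)$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $A(g)\subset S_N$ be a measurable random set of at most $L$ points with $A(Og)=OA(g)$. The probability that $|R_{1,2}|\geq\varepsilon$ for some $\s^1\in A(g^1)$ and $\s^2\in A(g^2)$ is at most $L^2$ times the right side of \eqref{tail}.
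\item[(ii)] For the model \eqref{ham}, both $\Var(\log Z_N)$ and $\Var(\max_{S_N}X_N)$ are at most $2K^{1/3}D\,\xi(1)N^{2/3}$.
\item[(iii)] Let the sum in \eqref{ham} run over all even $p\geq 2$, with exponentially decaying coefficients. Then the two Gibbs measures satisfy, for every even $D$,
\[
\frac1N\e\log\la\mathbf 1_{\{|R_{1,2}|\geq\varepsilon\}}\ra\leq\frac{\log2}N-\frac{(1-t)^3\varepsilon^2}{KD^3}+2\sum_{p>D}\gamma_p^2.
\]
\end{enumerate}
\end{Corollary}

By (i), an equivariant family of points that survives a fixed perturbation of the disorder must be exponentially large. The order $N^{2/3}$ in (ii) is attained by the ground state energy of the $2$-spin model. With $D$ large, (iii) recovers the free energy cost of \cite{CHHS} for even mixtures at zero field, without using the Crisanti--Sommers formula.

The hypotheses of Theorem \ref{thm1} are needed for a statement about all rules. Given a tensor of order three, put $u_i=\sum_jg_{ijj}$. Given an external field $\mathbf h$, which leaves only the rotations fixing $\mathbf h$, put $u=g^{(2)}\mathbf h$. In both cases the choice $\s=\pm\sqrt Nu/|u|$ with a random sign has overlap close to $\pm t$. In particular, the part of \cite{CHHS} that concerns a nonzero field is not covered here. Also, optimality refers to the class of all rules; a particular rule may become chaotic under much smaller perturbations.

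The rest of the paper has three sections. Section 2 proves a hypercontractive inequality for invariant polynomials, which is the main new tool. Section 3 studies polynomials of bounded degree through diagrams and is needed only for Theorem \ref{thm2}. Section 4 proves the results above.

Several ingredients come from elsewhere. Deducing noise sensitivity from bounds on low-degree weight is the strategy of Benjamini, Kalai and Schramm \cite{BKS}, and Hermite expansions were applied to chaos by Chatterjee \cite{Cha09,Cha14}. Splitting indices into blocks to gain independence is standard for graph matrices \cite{AMP}. Nearly orthogonal diagram bases for tensor invariants were developed by Kunisky, Moore and Wein \cite{KMW}. The constant $k+1$ in Section 3 comes from Haagerup's argument \cite{Haa}, and the factor $(1-t)^{-3}$ has a counterpart in the ultracontractivity of the free Ornstein--Uhlenbeck semigroup \cite{Bia,Boz}.

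\section{Hypercontractivity for invariant polynomials}

The goal of this section is to bound the supremum of an invariant polynomial by its $L^2$ norm. Let $y=(y^1,\ldots,y^r)$ be independent standard Gaussian vectors in $\R^N$, independent of $g$. We consider polynomials $P(g,y)$ that take values in $(\R^N)^{\otimes\ell}$ and are linear in each $y^a$. We write $|\cdot|$ for the Euclidean norm of a tensor and $\|P\|^2=\e|P|^2$. An orthonormal basis consists of the elements
\begin{equation}\label{basis}
h_\alpha(g)\,y^1_{i_1}\cdots y^r_{i_r}\ e_{j_1}\otimes\cdots\otimes e_{j_\ell},
\end{equation}
where $h_\alpha$ is the product of the normalized Hermite polynomials of degrees $\alpha_I$ in the entries $g_I$ of all the tensors. The \emph{index list} of \eqref{basis} consists of $j_1,\ldots,j_\ell$, of $i_1,\ldots,i_r$, and of the indices of each entry $g_I$ repeated $\alpha_I$ times.

The group $O(N)$ acts by $(O\cdot P)(g,y)=O^{\otimes\ell}P(O^{-1}g,O^{-1}y)$. This action is orthogonal and preserves the Hermite degree in each tensor, hence the length of the index lists. Let $\cP_N(\ell,r,n)$ be the space of invariant $P$ whose index lists have length at most $2n$. The Haar average $\cA P=\int O\cdot P\,dO$ is the orthogonal projection onto the invariant polynomials. For $\ell=0$, set
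\[
P^*(g)=\sup\bigl\{|P(g,x^1,\ldots,x^r)|:|x^1|=\cdots=|x^r|=1\bigr\}.
\]

\begin{Proposition}\label{prop:sup}
For all $N,n,d\geq1$, $0<\theta\leq1/60$ and $P\in\cP_N(0,2d,n)$,
\begin{equation}\label{sup}
\e(P^*)^2\leq\Bigl(\frac{15n}{\theta^2N}\Bigr)^de^{120n\theta}\,\|P\|^2.
\end{equation}
\end{Proposition}

We control the supremum by a high moment in $y$, keeping only a second moment in $g$. For an even integer $m\geq2$, define the $O(N)$-invariant norm
\[
\|P\|_{(m)}^2=\e_g\bigl(\e_y|P|^m\bigr)^{2/m}.
\]
Two elementary estimates will be used. First, for any scalar $P$, invariant or not,
\begin{equation}\label{supm}
\e(P^*)^2\leq(e/m)^r\,\|P\|_{(m)}^2.
\end{equation}
Indeed, fix $g$ and unit vectors $x^a$. The conditional expectation of $P(g,y)$ given the variables $y^a\cdot x^a$ is $P(g,x)\prod_a(y^a\cdot x^a)$. Now apply Jensen's inequality and $(m-1)!!\geq(m/e)^{m/2}$.

Second, if $z_{iJ}$ are i.i.d.\ standard Gaussian and $A_J$ are deterministic vectors, then
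\begin{equation}\label{chi}
\Bigl\|\sum_{i\leq u}\Bigl|\sum_Jz_{iJ}A_J\Bigr|^2\Bigr\|_{L^{m/2}}\leq(u+m)\sum_J|A_J|^2.
\end{equation}
To see this, diagonalize the Gram matrix of the $A_J$. The sum becomes a combination of $\chi^2_u$ variables with nonnegative weights of total $\sum_J|A_J|^2$, and $\e(\chi_u^2)^{m/2}=u(u+2)\cdots(u+m-2)$.

We shall remove the indices of $P$ two at a time. Suppose that $\ell\geq1$, let $1\leq s\leq N/2$ be an integer, and partition $\{1,\ldots,N\}$ into blocks with sizes between $s$ and $2s$. Let $\Pi$ be the orthogonal projection onto the span of those elements \eqref{basis} for which exactly two members of the index list lie in the block of $j_1$. The first lemma says that $\Pi$ loses little. This is where we need all rotations, and not only signed permutations.

\begin{Lemma}\label{lem:proj}
If $\ell\geq1$ and $P\in\cP_N(\ell,r,n)$, then $\|P-\Pi P\|^2\leq(7ns/N)\|P\|^2$.
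\end{Lemma}

\begin{proof}
The Wiener--It\^o isometry identifies $P$ with an orthogonal family of kernels $T\in(\R^N)^{\otimes q}$ with $q\leq2n$, one for each ordered list of tensors from $g$. The multi-index of an entry of $T$ is the index list of the corresponding basis element, and we put $j_1$ in the first position. Each kernel is $O(N)$-invariant, and $\Pi$ acts by setting some of its entries to zero. It therefore suffices to take one invariant $T$ with $|T|=1$, draw $(i_1,\ldots,i_q)$ with probability $T_{i_1\cdots i_q}^2$, and bound the probability that this entry is deleted.

Let $\nu$ be the number of $b\geq2$ with $i_b=i_1$. By invariance under sign changes, $\nu$ is odd. Write $e_{ij}=e_ie_j^T$, let a subscript indicate the factor on which a matrix acts, and set
\[
\mathsf S_b=\sum_{i,j}(e_{ji})_1(e_{ij})_b,\qquad\mathsf C_b=\sum_{i,j}(e_{ji})_1(e_{ji})_b.
\]
The operator $\mathsf S_b$ exchanges two factors and has norm one. Infinitesimal invariance gives $\sum_{b=1}^q(e_{ij}-e_{ji})_bT=0$. Applying $(e_{ji})_1$ and summing over $i,j$, we get
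\[
\sum_{b\geq2}\mathsf C_bT=(N-1)T+\sum_{b\geq2}\mathsf S_bT.
\]
On the other hand, if $v$ is a uniform unit vector, invariance of $T$ yields
\[
\p(i_b=i_1)=N\,\e_v\bigl[T\cdot(vv^T)_1(vv^T)_bT\bigr]=\frac{T\cdot(I+\mathsf S_b+\mathsf C_b)T}{N+2}.
\]
Hence $\e\nu\leq(N-1+3(q-1))/(N+2)\leq1+6n/N$. Since $\nu$ is odd, $\p(\nu\neq1)\leq3n/N$.

By permutation invariance, the probability that a given $i_b$ differs from $i_1$ and lies in its block is at most $(2s-1)/(N-1)\leq2s/N$. The total probability of deletion is therefore at most $3n/N+4ns/N$.
\end{proof}

For a block $B$, let $P_B$ be the part of $\Pi P$ with $j_1\in B$. Then $|\Pi P|^2=\sum_B|P_B|^2$ pointwise.

\begin{Lemma}\label{lem:peel}
Let $\ell\geq1$, let $\ell+r$ be even and let $P\in\cP_N(\ell,r,n)$. For each block $B$ there are finitely many $Q_\kappa\in\cP_{N-|B|}(\ell_\kappa,r_\kappa,n-1)$, with $r_\kappa\leq r$ and $\ell_\kappa+r_\kappa$ even, such that
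\[
\|P_B\|^2=|B|\sum_\kappa\|Q_\kappa\|^2,\qquad\|P_B\|_{(m)}^2\leq(|B|+m)\sum_\kappa\|Q_\kappa\|_{(m)}^2.
\]
\end{Lemma}

\begin{proof}
Each basis element of $P_B$ has exactly one index in $B$ besides $j_1$. By invariance under signed permutations of $B$, these two indices have a common value $i$, and the coefficient does not depend on $i\in B$. The second index is either another output index $j_b$, or it belongs to an entry of $g$ or $y$. In the latter case that entry appears with degree one and has no other index in $B$. Thus
\begin{equation}\label{PB}
P_B=\sum_{i\in B}e_i\otimes\sum_Jz_{iJ}A_J+\sum_{b=2}^\ell\sum_{i\in B}(e_i)_1\otimes(e_i)_b\otimes C_b.
\end{equation}
Here $z_{iJ}$ runs over the entries of $g$ and $y$ that have exactly one index in $B$, equal to $i$. The label $J$ records the tensor or vector, the position of $i$ and the remaining indices. The polynomials $A_J$ and $C_b$ take values in tensor powers of $\R^{B^c}$. They depend only on the entries $(g',y')$ that have all their indices in $B^c$, and these are independent of the $z_{iJ}$.

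Collect the $A_J$ that belong to the same tensor or vector and the same position into one polynomial, regarding the remaining indices in $J$ as new output indices. These polynomials and the $C_b$ form the list $(Q_\kappa)$. The orthogonal group of $\R^{B^c}$ commutes with the projection $P\mapsto P_B$, so it fixes $P_B$ and hence each $Q_\kappa$. The index lists have become shorter by two. The pair $(\ell_\kappa,r_\kappa)$ is $(\ell+p-2,r)$ for a tensor of order $p$, it is $(\ell-1,r-1)$ for a vector $y^a$, and it is $(\ell-2,r)$ for $C_b$. Since $p$ is even, so is $\ell_\kappa+r_\kappa$.

The first sum in \eqref{PB} and the terms indexed by $b$ are pointwise orthogonal, because they differ in which output indices lie in $B$. Therefore
\[
|P_B|^2=\sum_{i\in B}\Bigl|\sum_Jz_{iJ}A_J\Bigr|^2+|B|\sum_b|C_b|^2.
\]
Taking expectations gives the first assertion. By \eqref{chi}, we also have $(\e_z|P_B|^m)^{2/m}\leq(|B|+m)\sum_\kappa|Q_\kappa|^2$. Jensen's inequality moves the expectation over those $z_{iJ}$ that come from $g$ inside the power $2/m$, so
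\[
\|P_B\|_{(m)}^2\leq\e_{g'}\bigl(\e_{y'}\e_z|P_B|^m\bigr)^{2/m}\leq(|B|+m)\,\e_{g'}\Bigl\|\sum_\kappa|Q_\kappa|^2\Bigr\|_{L^{m/2}(y')}.
\]
Minkowski's inequality completes the proof.
\end{proof}

Ordinary hypercontractivity costs a factor $\sqrt m$ for each vector $y^a$, which would cancel the gain in \eqref{supm}. The next lemma shows that an invariant polynomial pays this factor only once for each \emph{pair} of vectors.

\begin{Lemma}\label{lem:hyper}
Let $n\geq 1$, $0<\theta\leq1/60$, and let $m\geq2$ be even with $nm\leq\theta^2N$. Every $P\in\cP_N(0,2d,n)$ satisfies
\[
\|P\|_{(m)}^2\leq m^de^{120n\theta}\|P\|^2.
\]
\end{Lemma}

\begin{proof}
Take $s=\lceil m/\theta\rceil$, so that $m/s\leq\theta$ and $ns\leq2\theta N$. We prove by induction on $j=0,\ldots,n$ that
\begin{equation}\label{ind}
\|P\|_{(m)}^2\leq m^{\lfloor r/2\rfloor}e^{120j\theta}\|P\|^2
\end{equation}
whenever $P\in\cP_{N'}(\ell,r,j)$, $\ell+r$ is even and $N-2s(n-j)\leq N'\leq N$. All such $N'$ satisfy $N'\geq N/2\geq2s$. If $\ell=r=0$, the two norms coincide and \eqref{ind} holds. This covers $j=0$.

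Let $j\geq1$ and suppose first that $\ell\geq1$. Minkowski's inequality, Lemma \ref{lem:peel} and the induction hypothesis give
\begin{equation}\label{step}
\|\Pi P\|_{(m)}^2\leq\sum_B\|P_B\|_{(m)}^2\leq(1+\theta)\,m^{\lfloor r/2\rfloor}e^{120(j-1)\theta}\|P\|^2.
\end{equation}
The operator $\cA\Pi$ on the finite-dimensional space $\cP_{N'}(\ell,r,j)$ is symmetric, with quadratic form $\|\Pi P\|^2$. By Lemma \ref{lem:proj}, its eigenvalues are at least $1-28\theta$. Hence we can write $P=\cA\Pi\tilde P$ with $\tilde P\in\cP_{N'}(\ell,r,j)$ and $\|\tilde P\|\leq\|P\|/(1-28\theta)$. Since $\cA$ is an average of isometries of $\|\cdot\|_{(m)}$, we have $\|P\|_{(m)}\leq\|\Pi\tilde P\|_{(m)}$. Now \eqref{ind} follows from \eqref{step} for $\tilde P$, because $(1+\theta)(1-28\theta)^{-2}\leq e^{113\theta}$.

Finally, suppose that $\ell=0$ and $r>0$. Then $r$ is even, and $P=y^r\cdot Q$ with $Q\in\cP_{N'}(1,r-1,j)$. Integrating over $y^r$ gives $\|P\|=\|Q\|$ and $\|P\|_{(m)}^2\leq m\|Q\|_{(m)}^2$. Since $\lfloor(r-1)/2\rfloor=r/2-1$, the case just proved yields \eqref{ind}.
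\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sup}]
If $\theta^2N/n<2$, use the Cauchy--Schwarz bound $\e(P^*)^2\leq\|P\|^2$. Otherwise let $m$ be the largest even integer not exceeding $\theta^2N/n$, so that $m\geq\theta^2N/(2n)$. By \eqref{supm} and Lemma \ref{lem:hyper}, $\e(P^*)^2\leq(e^2/m)^de^{120n\theta}\|P\|^2$. It remains to note that $2e^2<15$.
\end{proof}

\section{Diagram expansion}

In this section the list of orders and all degrees are fixed while $N\to\infty$. Constants may depend on them.

A \emph{diagram} $\Gamma$ has finitely many vertices and an even number of legs, labeled $1,\ldots,2d$, where $d\geq0$. Each vertex has a type, which is one of the tensors in $g$, and it has as many ordered slots as the order of that tensor. Each leg is a single slot. The edges form a perfect matching of all the slots. We identify diagrams that are isomorphic by a map preserving types, slot orders and leg labels. Let $|\Gamma|$ be the number of vertices and $n(\Gamma)$ the number of edges. Every connected component has an even number of legs. A component with legs has no nontrivial automorphism, since the slots are ordered.

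A labeling of the edges by $\{1,\ldots,N\}$ assigns an entry $g_{I(v)}$ to each vertex $v$ and an index $i(a)$ to each leg $a$. With colons denoting the Wick product, define
\[
P_\Gamma(g,y)=N^{-(n(\Gamma)-d)/2}\sum_{\text{labelings}}\ {:}\prod_vg_{I(v)}{:}\ \prod_ay^a_{i(a)}.
\]
The normalization amounts to a factor $N^{-p/4}$ for each vertex of order $p$.

A \emph{chain} is a connected diagram with two legs, the left leg $1$ and the right leg $2$. The single edge without vertices counts as a chain. For a chain $w$, define the matrix $M_w$ and the observable $\phi_w$ by
\[
P_w(g,y)=y^1\cdot M_wy^2,\qquad\phi_w(g,\s)=N^{-1}\s\cdot M_w\s.
\]
Given a rule $G$, an integer $d\geq1$ and chains $\bw=(w_1,\ldots,w_d)$, put $|\bw|=\sum_i|w_i|$ and
\begin{equation}\label{F}
F(g,y)=\int\prod_{a=1}^{2d}\frac{y^a\cdot\s}{\sqrt N}\,G_g(d\s),\qquad f_\bw(g)=\int\prod_{i=1}^d\phi_{w_i}(g,\s)\,G_g(d\s).
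\end{equation}
Both functions are invariant. For every scalar polynomial $P$ that is linear in each of $y^1,\ldots,y^{2d}$, integration over $y$ gives
\begin{equation}\label{dual}
\e FP=\e\int P\bigl(g,\s/\sqrt N,\ldots,\s/\sqrt N\bigr)\,G_g(d\s),\qquad\text{so}\quad|\e FP|\leq\e P^*.
\end{equation}
A superscript $[k]$ will denote the component of Hermite degree $k$ in $g$.

\begin{Proposition}\label{prop:diag}
For each chain $w$, all moments of $\|M_w\|_{\rm op}$ are bounded in $N$. For all $k\geq0$ and $\eta>0$,
\begin{equation}\label{haag}
\lim_{N\to\infty}\p\Bigl(\sup_{\s\in S_N}\sum_{|w|=k}\phi_w(g,\s)^2>(k+1)^2+\eta\Bigr)=0.
\end{equation}
Moreover, for any sequence of rules,
\begin{equation}\label{level}
N^d\|F^{[k]}\|^2=(2d-1)!!\sum_{|\bw|\leq k}\bigl\|f_\bw^{[k-|\bw|]}\bigr\|^2+o(1).
\end{equation}
\end{Proposition}

We begin with the Gram matrix of the diagrams with $k$ vertices and $2d$ legs. By Wick's formula, $\e P_\Gamma P_{\Gamma'}$ is a sum over the type-preserving bijections between the vertices. With $n=n(\Gamma)$, each bijection contributes $N^{c-n+d}$, where $c$ is the number of cycles in the union of the two matchings. We have $c\leq n$, with equality exactly for isomorphisms. Hence
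\begin{equation}\label{gram}
N^{-d}\,\e P_\Gamma P_{\Gamma'}=|\Aut\Gamma|\,\mathbf 1_{\{\Gamma=\Gamma'\}}+O(1/N).
\end{equation}
The first fundamental theorem of invariant theory \cite{Weyl} states that every $O(N)$-invariant tensor is a linear combination of products of Kronecker deltas over perfect matchings of its indices. So the $P_\Gamma$ with $|\Gamma|=k$ span the invariant polynomials of Hermite degree $k$. It follows that any invariant $H\in L^2$ that is linear in each of $2d\geq0$ vectors satisfies
\begin{equation}\label{parseval}
N^d\|H^{[k]}\|^2=(1+O(1/N))\sum_{|\Gamma|=k}\frac{(\e HP_\Gamma)^2}{|\Aut\Gamma|}.
\end{equation}
Proposition \ref{prop:sup} and \eqref{gram} also give
\begin{equation}\label{bdd}
\e(P_\Gamma^*)^2\leq C.
\end{equation}

We write $P\approx Q$ if $P-Q$ is a combination of a fixed finite set of diagram polynomials with coefficients $O(1/N)$. By \eqref{bdd}, this implies that $(P-Q)^*\to0$ in $L^2$. We use the same notation for the matrices of bilinear forms. For chains, $ww'$ is obtained by joining the right leg of $w$ to the left leg of $w'$, and $w^T$ by exchanging the legs of $w$.

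A factorization $w=w_1w_2$ is determined by $|w_1|$. Indeed, the edges whose removal separates the two legs all lie on any path between the legs, so they are linearly ordered, with a strictly increasing number of vertices on their left.

\begin{Lemma}\label{lem:prod}
(i) If $\Gamma$ is connected and has legs, and $\Gamma'$ is any diagram on a disjoint set of legs, then $P_\Gamma P_{\Gamma'}\approx P_{\Gamma\sqcup\Gamma'}$.

(ii) For a chain $w$, left multiplication by $M_w$ preserves the relation $\approx$. For any two chains,
\begin{equation}\label{mult}
M_wM_{w'}\approx\sum_{w=w_1u,\ w'=u^Tw_2}M_{w_1w_2}.
\end{equation}
\end{Lemma}

\begin{proof}
The product of two Wick products is a sum over partial contractions; see \cite[Chapter 3]{Jan}. A contraction matches a set $U$ of vertices of the first diagram with vertices of the same types in the second, removes them, and glues their corresponding slots. Suppose that $U$ has $q$ slots and that the gluing creates $c$ closed loops. Then the contraction contributes $N^{c-q/2}$ times a diagram polynomial. Note that $q$ is even. The empty contraction contributes $P_{\Gamma\sqcup\Gamma'}$ in (i) and $M_{ww'}$ in (ii). From now on let $U\neq\emptyset$.

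In (i), each loop alternates between edges of $\Gamma$ and $\Gamma'$, so it passes through at least two glued slots. Since $U$ is connected to a leg, some edge leaves $U$, and its slot is on no loop. Thus $2c\leq q-1$, and the coefficient is at most $1/N$.

In (ii), first let $w'$ be any diagram with two legs, and let $e_0$ be the edge that joins $w$ to $w'$. A loop through $e_0$ contains at least one glued slot, and every other loop contains at least two. Since $U$ is connected in $w$ to the left leg, some glued slot is again on no loop. Hence $2c\leq q$. All coefficients are therefore at most one, which proves the first assertion.

Equality $2c=q$ holds exactly when $e_0$ forms a loop with one slot, all other loops have two slots, and just one slot is on no loop. If $w'$ is a chain, this says that $U$ spans a chain $u$ with $w=w_1u$, and that the contraction identifies it with the initial factor of $w'=u^Tw_2$. Each such pair of factorizations gives exactly one contraction, since $u$ has no nontrivial automorphism. All other coefficients are at most $1/N$.
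\end{proof}

\begin{Lemma}\label{lem:big}
If $\Gamma$ is connected and has $2d\geq4$ legs, then $\e(P_\Gamma^*)^2\to0$.
\end{Lemma}

\begin{proof}
Let $n=n(\Gamma)$ and assign to the edges disjoint blocks of size $s=\lfloor N/n\rfloor$. Let $P^\circ$ be the part of $P_\Gamma$ in which each label lies in the block of its edge. Distinct vertices now use disjoint sets of Gaussian entries, since otherwise they would be joined slot by slot and form a component without legs. In particular, the Wick product in $P^\circ$ is an ordinary product.

Regard the legs as vertices of order one. List all vertices as $v_0,v_1,\ldots$ so that each one after $v_0$ is adjacent to an earlier one. Suppose that $v_j$ has $a_j$ edges to earlier vertices and $b_j$ edges to itself. Then $a_0=0$, $a_j\geq1$ for $j\geq1$, and $\sum_j(a_j+b_j)=n$. Let $Q_j$ be the tensor obtained by multiplying the entries at $v_j,v_{j+1},\ldots$ and summing over the labels of the edges among these vertices. Conditionally on $Q_{j+1}$, estimate \eqref{chi} applies and gives
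\[
\bigl(\e|Q_j|^m\bigr)^{2/m}\leq s^{b_j}(s^{a_j}+m)\bigl(\e|Q_{j+1}|^m\bigr)^{2/m}.
\]
With $m=2N$ we obtain $\|Q_0\|_{(m)}^2\leq(\e|Q_0|^m)^{2/m}\leq CN^{n+1}$. Since $P^\circ=N^{-(n-d)/2}Q_0$, estimate \eqref{supm} yields $\e((P^\circ)^*)^2\leq CN^{1-d}\to0$. By the triangle inequality the same bound holds for $\cA P^\circ$.

The count that proved \eqref{gram} shows that $N^{-d}\,\e P^\circ P_{\Gamma'}\to n^{-n}\mathbf 1_{\{\Gamma'=\Gamma\}}$. Hence \eqref{parseval} gives $N^{-d}\|\cA P^\circ-n^{-n}P_\Gamma\|^2\to0$. Applying Proposition \ref{prop:sup} to this invariant difference finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
Let $P$ be the product of $j$ copies of $P_w$ on disjoint legs. Then $P^*=\|M_w\|_{\rm op}^j$, so the moment bounds follow from Lemma \ref{lem:prod}(i) and \eqref{bdd}.

For a finitely supported function $a$ on chains, put $M(a)=\sum_wa(w)M_w$, and let $|a|$ be the $\ell^2$ norm of $a$. Suppose that $a$ is supported on $\{|w|=k\}$ and $|a|=1$. By \eqref{mult}, $M(a)M(b)\approx\sum_{i=0}^kM(b_i)$, where
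\[
b_i(w_1w_2)=\sum_{|u|=i}a(w_1u)\,b(u^Tw_2)\qquad\text{for }|w_1|=k-i,
\]
and $b_i$ vanishes on chains that have no such factorization. Uniqueness of factorizations and the Cauchy--Schwarz inequality give $|b_i|\leq|b|$. The same applies to $M(a)^T$, because $M_w^T=M_{w^T}$. By induction, $(M(a)^TM(a))^j\approx M(b)$ for some $b$ with $|b|\leq(k+1)^{2j}$.

The bilinear form of this matrix lies in $\cP_N(0,2,n)$ with $n=1+Djk$. By \eqref{gram}, its squared norm is $N(|b|^2+o(1))$. Proposition \ref{prop:sup} with $\theta=1/(60n)$ now gives
\[
\limsup_{N\to\infty}\e\|M(a)\|_{\rm op}^{4j}\leq C_0(1+Djk)^3(k+1)^{4j}
\]
with an absolute constant $C_0$. Markov's inequality with $j\to\infty$ shows that $\p(\|M(a)\|_{\rm op}>k+1+\eta)\to0$ for every $\eta>0$. Letting $a$ run over a fine finite net of the unit sphere proves \eqref{haag}.

To prove \eqref{level}, apply \eqref{parseval} to $F$. All its terms are bounded, by \eqref{dual} and \eqref{bdd}. If $\Gamma$ has a component with at least four legs, then $\e P_\Gamma^*\to0$ by Lemma \ref{lem:prod}(i), Lemma \ref{lem:big} and the Cauchy--Schwarz inequality. Every other $\Gamma$ is specified by one of the $(2d-1)!!$ pairings of the legs, by chains $w_1,\ldots,w_d$ on these pairs, and by a possibly empty diagram $\Delta$ without legs. For such a diagram, $|\Aut\Gamma|=|\Aut\Delta|$, and Lemma \ref{lem:prod}(i) and \eqref{dual} give $\e FP_\Gamma=\e f_\bw P_\Delta+o(1)$. Summing over $\Delta$ by means of \eqref{parseval} for $H=f_\bw$ yields \eqref{level}.
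\end{proof}

\section{Proofs of main results}

For a single rule and $F$ as in \eqref{F}, integration over $y$ and the Hermite expansion give
\begin{equation}\label{hermite}
\e\la R_{1,2}^{2d}\ra=\e F(g^1,y)F(g^2,y)=\sum_{k\geq0}t^k\|F^{[k]}\|^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
Suppose first that $G^1=G^2$. The polynomial $F_k=\sum_{j\leq k}F^{[j]}$ belongs to $\cP_N(0,2d,n_k)$ with $n_k=d+Dk/2$. By \eqref{dual}, $\|F_k\|^2=\e FF_k\leq\e F_k^*$. Proposition \ref{prop:sup} then gives
\[
\|F_k\|^2\leq\Bigl(\frac{15n_k}{\theta^2N}\Bigr)^de^{120n_k\theta}.
\]
Put $\delta=1-t$ and $\theta=\delta/(120D)$. Then
\[
120n_k\theta\leq\frac{d+\delta k}2,\qquad n_k\leq\frac{D(d+k)}2,\qquad(d+k)^d\leq\Bigl(\frac{4d}\delta\Bigr)^de^{\delta k/4}.
\]
Summing by parts in \eqref{hermite} and using $t^k\leq e^{-\delta k}$, we obtain
\[
\e\la R_{1,2}^{2d}\ra=\delta\sum_{k\geq0}t^k\|F_k\|^2\leq\Bigl(\frac{30\sqrt e\,Dd}{\theta^2\delta N}\Bigr)^d\,\delta\sum_{k\geq0}e^{-\delta k/4}.
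\]
Since $\delta\sum_ke^{-\delta k/4}\leq5$, there is an absolute constant $K_1$ such that
\begin{equation}\label{mom}
\e\la R_{1,2}^{2d}\ra\leq\Bigl(\frac{K_1D^3d}{N(1-t)^3}\Bigr)^d\qquad\text{for all }d\geq1.
\end{equation}
For two different rules, the squared norms in \eqref{hermite} become inner products, and \eqref{mom} follows from the Cauchy--Schwarz inequality. Expanding the exponential and using $d^d\leq e^dd!$ proves \eqref{main} with $K=2eK_1$. Markov's inequality gives \eqref{tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For $k\geq0$ set
\[
V_{N,k}=\sum_{|w|=k}\phi_w(g^1,\s^1)\,\phi_w(g^2,\s^2).
\]
By Proposition \ref{prop:diag}, these variables have bounded moments of all orders under $\e\la\cdot\ra$, and each $\|f_\bw\|$ is bounded. Pass to a subsequence along which all the numbers $\|f_\bw^{[j]}\|^2$ converge and $(V_{N,k})_{k\geq0}$ converges in law to some $(V_k)_{k\geq0}$. By \eqref{haag}, $|V_k|\leq(k+1)^2$. Hence
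\begin{equation}\label{V}
V=\sum_{k\geq0}t^kV_k\qquad\text{satisfies}\qquad|V|\leq\sum_{k\geq0}t^k(k+1)^2=v(t).
\end{equation}

Fix $t'\in(t,1)$. By \eqref{hermite} and \eqref{mom} at $t'$, we have $N^d\|F^{[k]}\|^2\leq C(t')^{-k}$ with $C$ independent of $N$ and $k$. So we may pass to the limit term by term in \eqref{hermite}, and \eqref{level} gives
\[
\lim N^d\,\e\la R_{1,2}^{2d}\ra=(2d-1)!!\sum_\bw t^{|\bw|}\sum_{j\geq0}t^j\lim\|f_\bw^{[j]}\|^2.
\]
The inner sum equals $\lim\e f_\bw(g^1)f_\bw(g^2)$. Its sum over all $\bw$ with $|w_i|=k_i$ is therefore $\lim\e\la V_{N,k_1}\cdots V_{N,k_d}\ra=\e V_{k_1}\cdots V_{k_d}$. Thus
\[
\lim N^d\,\e\la R_{1,2}^{2d}\ra=(2d-1)!!\,\e V^d.
\]
The matrix $-I$ fixes $g$, so every rule is symmetric under $\s\mapsto-\s$ and the odd moments vanish. By \eqref{mom} we can sum the moment series and obtain
\[
\lim\e\bigl\la e^{i\lambda\sqrt NR_{1,2}}\bigr\ra=\e\,e^{-\lambda^2V/2}\qquad\text{for all }\lambda\in\R.
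\]
The left side is at most one for every $\lambda$, which forces $V\geq0$. This proves the first assertion.

Now consider the eigenvector rule. The matrix $M$ in \eqref{goe} is $M_b$ for a chain $b$ with one vertex, and $b^T\neq b$. Let $a_k$ equal $2^{-k/2}$ on each of the $2^k$ words of length $k$ in $b$ and $b^T$, and zero on all other chains. Then $|a_k|=1$, $M(a_0)=I$ and $M(a_1)=W$. By \eqref{mult},
\[
WM(a_k)\approx M(a_{k+1})+M(a_{k-1})\qquad\text{for }k\geq1.
\]
The top eigenvalue of $W$ tends to $2$ in probability. If $\s\in S_N$ is a top eigenvector, induction on $k$ therefore gives
\[
\sum_wa_k(w)\phi_w(g,\s)=N^{-1}\s\cdot M(a_k)\s\to k+1\quad\text{in probability.}
\]
Together with \eqref{haag}, this shows that the vector $(\phi_w)_{|w|=k}$ converges to $(k+1)a_k$. Hence $V_k=(k+1)^2$ and $V=v(t)$. The formula for the supremum follows by applying the first assertion to a sequence of nearly maximizing rules.
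\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), apply \eqref{tail} to the uniform measure on $A(g)$. On the event in question, $\la\mathbf 1_{\{|R_{1,2}|\geq\varepsilon\}}\ra\geq L^{-2}$.

For (ii), we use Chatterjee's identity \cite{Cha09,Cha14},
\[
\Var(\log Z_N)=N\int_0^1\e\la\xi(R_{1,2})\ra\,dt,
\]
where the bracket refers to the two Gibbs measures at correlation $t$. We have $\xi(x)\leq\xi(1)x^2$ on $[-1,1]$, and \eqref{main} gives $\e\la R_{1,2}^2\ra\leq\min\{1,KD^3/(N(1-t)^3)\}$. The integral of this minimum over $t$ is at most $\frac32(KD^3/N)^{1/3}$, which proves the bound for $\log Z_N$. Applying it to $\beta X_N$, dividing by $\beta^2$ and letting $\beta\to\infty$ gives the bound for the maximum.

For (iii), write $\la\mathbf 1_{\{|R_{1,2}|\geq\varepsilon\}}\ra=Z_{N,\varepsilon}/(Z_N^1Z_N^2)$, where $Z_{N,\varepsilon}$ is the partition function of the two systems restricted to $|R_{1,2}|\geq\varepsilon$. We compare with the model truncated at order $D$. The omitted terms are centered and independent of the retained ones, and their sum over the two systems has variance at most $4N\sum_{p>D}\gamma_p^2$. By Jensen's inequality, restoring them increases $\e\log Z_{N,\varepsilon}$ by at most $2N\sum_{p>D}\gamma_p^2$ and does not decrease $\e\log Z_N^1$ or $\e\log Z_N^2$. For the truncated model, the required bound follows from Jensen's inequality and \eqref{tail}.
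\end{proof}

\end{document}
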